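# The Price of Unverified Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Globally optimal algorithms for least squares Stackelberg prediction games need a verified sample and an exact model of the data providers. We ask what can be learned without either. Our data is bounded, the learner deploys affine predictors, and each provider has a private convex loss of at most quadratic growth and a private strongly convex cost of the Euclidean distance by which it moves its features. If the learner can verify a provider's true features after it reports, then $O(\epsilon^{-7})$ providers suffice to come within $\epsilon$ of the best bounded affine predictor, in any dimension $n$. Without verification, we show that the sample complexity is
$$\left(1+\frac{1}{(n\epsilon)^2}\right)^{n/4},$$
up to factors polynomial in $1/\epsilon$ and a constant rescaling of $\epsilon$. This reaches $e^{\Theta(1/\epsilon)}$ at $n\approx 1/\epsilon$ and is polynomial again for $n\ge 1/\epsilon^2$. The lower bound holds even when providers have squared losses with known targets, the clean data distribution is known, and every cost is within one percent of a known quadratic. Our results concern samples rather than running time.

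## 1 Introduction

People who are scored by a model often have a score that they would like to receive. An applicant for insurance wants a low quote and a wine producer wants a high rating. Neither aims to make the model inaccurate, but both may misreport if it is cheap to do so. A learner who anticipates this can do better than one who assumes either honesty or malice.

Brückner and Scheffer [3] formalised this interaction as a Stackelberg prediction game (SPG). Bishop, Tran-Thanh and Gerding [1] showed that its least squares version can be solved globally. Their learner knows a great deal: all providers pay the same known quadratic cost, and a costly verification process supplies their true features and targets. They closed by asking about learners who must discover the providers' motives online, and about providers who are constrained in other ways.

Behind both questions lies a more basic one. *When the providers' motives are unknown, is verification necessary?* There is reason to hope that it is not. A provider whose cost depends on Euclidean distance moves only along the weight vector, so its report is truthful in $n-1$ of the $n$ directions. Verification reveals a single extra number, and the learner chooses the direction in which that number is hidden.

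We show that this number can be worth exponentially many samples. We allow every provider its own convex loss and its own strongly convex cost of Euclidean distance, under the boundedness conditions of Section 3. Our contributions are the following. First, we give an algorithm which reaches excess risk $\epsilon$ from $O(\epsilon^{-7})$ verified reports in any dimension. Next, we prove that the number $N(n,\epsilon)$ of unverified reports needed by a learner who uses affine predictors satisfies
$$\epsilon^{C}\,\Gamma_n\!\left(\frac1{C\epsilon}\right)\le N(n,\epsilon)\le \epsilon^{-C}\,\Gamma_n\!\left(\frac C\epsilon\right),\qquad \Gamma_n(s):=\left(1+\frac{s^2}{n^2}\right)^{n/4}, \tag{1}$$
for an absolute constant $C$, all $n\ge2$ and all $\epsilon\le 1/C$. Learning is therefore hardest in intermediate dimensions. The lower bound holds even if the learner has an unlimited clean sample of the kind used in [1]. What it lacks is the pairing of a report with the truth behind that report. Finally, we carry these results over to online learning. For i.i.d. providers and the worst dimension, the optimal regret over $T$ rounds is $O(T^{7/8})$ with verification and $\Theta(T/\log T)$ without it.

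## 2 Related Work

Work following [1] has concentrated on computation. Wang et al. reduced the least squares SPG to a second order cone program [17] and then to least squares on a sphere [18], and Wei et al. [19] gave a further low-complexity solver. All of these keep the verified sample and the known quadratic cost.

Learning from manipulated data was studied by Dong et al. [8], under conditions which make a classification loss convex, and by Chen et al. [7], for bounded manipulations. Shavit et al. [16] treat regression with a structured response model. Bracale et al. [2] estimate a common Bregman cost from unpaired samples taken before and after deployment, when the providers' benefit function is known. For general Lipschitz responses, Jagadeesan et al. [10] obtain regret of order $T^{(d+1)/(d+2)}$, where the zooming dimension $d$ can be as large as the number of parameters. In contrast, our providers have individual, nonparametric objectives, and our bounds track the dimension from above and below.

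Closest in spirit is the work of Shao, Blum and Montasser [15]. They compare feedback with and without the original features, for realisable classification with a finite class and private manipulation radii. When only manipulated features are seen, they prove a sample complexity lower bound for conservative algorithms. Our setting is agnostic regression, and our lower bound applies to every adaptive choice of affine predictors. To our knowledge, no exponential separation between verified and unverified feedback was known for strategic regression.

Several of our ideas have precedents elsewhere. Logarithmic rates are familiar from deconvolution [5], and Rigollet and Weed [14] showed that unpairing the data makes isotonic regression exponentially harder. Kernel smoothing with importance weights is standard for continuous-action bandits [11]. Our use of complex directions is modelled on Calderón's harmonic exponentials [4], and the lower bound was suggested by the invisible frequencies of the light ray transform [12]. Ebrahimi and Franceschetti [9] study the allocation of audits against strategic agents. In our model, verification only informs the learner and does not affect incentives.

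## 3 Model

A data provider is a tuple $(\mathbf x,y,\ell,c)$, with features $\mathbf x\in\mathbb R^n$, $n\ge2$, and label $y\in\mathbb R$. Facing a predictor $(\mathbf w,b)\in\mathbb R^n\times\mathbb R$, it reports
$$\hat{\mathbf x}=\operatorname*{argmin}_{\mathbf x'}\ \ell(\mathbf w^T\mathbf x'+b)+c(\|\mathbf x'-\mathbf x\|),$$
where $\|\cdot\|$ is the Euclidean norm. The learner suffers the loss $(\mathbf w^T\hat{\mathbf x}+b-y)^2$.

**Assumption 1.** *We have $\|\mathbf x\|\le1$ and $|y|\le1$. The loss $\ell$ is convex and differentiable, with $|\ell'(p)|\le1+|p|$. The cost $c:[0,\infty)\to[0,\infty]$ is lower semicontinuous, $c(0)=0$, and $c(d)-d^2/4$ is convex and nondecreasing.*

The providers of [1] have $\ell(p)=(p-z)^2/2$ and $c(d)=\gamma d^2/2$. They satisfy the assumption when $|z|\le1$ and $\gamma\ge1/2$. It also covers providers who simply want a high score, and costs with a hard budget.

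A *population* is a distribution $\mathcal D$ over providers. We write $L(\mathbf w,b)$ for the learner's expected loss, and $L^*$ for its minimum over
$$\mathcal H=\{(\mathbf w,b):\|\mathbf w\|\le1,\ |b|\le1\}.$$

In each round, the learner deploys an affine predictor and a fresh provider from $\mathcal D$ responds. The predictor may be random, may depend on the past, and need not lie in $\mathcal H$. In an *unverified* round the learner observes $(\hat{\mathbf x},y)$. In a *verified* round it also observes $\mathbf x$. It never observes $\ell$ or $c$. After $T$ rounds it outputs an affine predictor $(\hat{\mathbf w},\hat b)$. We define $N(n,\epsilon)$ as the least $T\ge1$ for which some learner, using only unverified rounds, achieves $\mathbb E L(\hat{\mathbf w},\hat b)\le L^*+\epsilon$ on every population.

Throughout, $C$ denotes a large absolute constant whose value may change between occurrences.

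## 4 Preliminaries

We first outline the argument. The learner's loss depends on $\mathbf w$ only through its norm and the score of the true features. After smoothing, it is an entire function of that score. An unverified report lets us estimate this function along a restricted set of complex directions, and we recover the missing directions by analytic continuation. The continuation has variance of order $\Gamma_n(C/\epsilon)$, and we then show that no learner can avoid this price. We use the following standard tools.

### 4.1 Random Directions

Let $\boldsymbol\omega$ be uniform on the unit sphere of $\mathbb R^k$, and let $\mathbf u$ be a unit vector. Then, for $s\in\mathbb R$ and $t\ge0$,
$$\mathbb E e^{s\,\mathbf u^T\boldsymbol\omega}\le e^{s^2/(2k)},\qquad \Pr(|\mathbf u^T\boldsymbol\omega|\ge t)\le2e^{-kt^2/2}. \tag{2}$$
For $k\ge2$, the density of $\mathbf u^T\boldsymbol\omega$ is $a_k(1-t^2)^{(k-3)/2}$, where $1/4\le a_k\le\sqrt k$. We also use the elementary bounds
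$$(s/n)^{n/2}\le\Gamma_n(s)\le\min\{e^{s/2},\,e^{s^2/(4n)}\}. \tag{3}$$

### 4.2 Uniform Convergence

The next lemma follows from Bernstein's inequality and from the symmetrisation and contraction inequalities [13].

**Lemma 1.** *(i) Consider $k$ averages, each of $m$ i.i.d. variables satisfying $|Z|\le V$ and $\mathbb EZ^2\le V$. If $m\ge V\log(2k)$, their expected largest deviation from their means is at most $C\sqrt{V\log(2k)/m}$.*

*(ii) Let $(\mathbf x_i,\Phi_i)$ be i.i.d., where $\|\mathbf x_i\|\le1$ and $\Phi_i:[-2,2]\to[-A,A]$ is $A$-Lipschitz. The expected supremum over $\mathcal H$ of the deviation of $\frac1m\sum_{i=1}^m\Phi_i(\mathbf w^T\mathbf x_i+b)$ from its mean is at most $CA/\sqrt m$.*

## 5 Problem Reformulation

Fix a provider and define its *response curve*
$$\delta(\lambda)=\operatorname*{argmax}_{d\in\mathbb R}\ \lambda d-c(|d|).$$
Since $c(|d|)$ is $\frac12$-strongly convex, $\delta$ is odd, nondecreasing and 2-Lipschitz.

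**Lemma 2.** *Let $\mathbf w=r\boldsymbol\omega$, with $r\ge0$ and $\|\boldsymbol\omega\|=1$, and let $p=\mathbf w^T\hat{\mathbf x}+b$. Then*
$$\hat{\mathbf x}=\mathbf x+\delta(-r\ell'(p))\,\boldsymbol\omega. \tag{4}$$
*The learner's loss has the form $h(\mathbf w^T\mathbf x+b,\,r)$, where, for $r,r'\in[0,1]$,*
$$0\le h(t,r)\le(3+|t|)^2,\qquad |h(t,r)-h(t',r')|\le C(1+|t|+|t'|)^2\big(|t-t'|+|r-r'|\big).$$

*Proof.* The provider's objective is strongly convex, and movement orthogonal to $\boldsymbol\omega$ only adds cost. Equation (4) is the optimality condition along $\boldsymbol\omega$. With $t=\mathbf w^T\mathbf x+b$, it gives
$$p-r\delta(-r\ell'(p))=t.$$
The left side is continuous in $p$ and increases with slope at least one. Hence $p=g(t,r)$ is uniquely determined and is 1-Lipschitz in $t$.

For $r\le1$, the left side has modulus at most 2 at $p=0$, so $|g(t,r)|\le2+|t|$. Replacing $r$ by $r'\le1$ changes the left side by at most $4|r-r'||\ell'(p)|$, so $|g(t,r)-g(t,r')|\le4(3+|t|)|r-r'|$. The claims follow with $h=(g-y)^2$. $\square$

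We now smooth $h$. Fix an integer $\tau\ge3$, and let $k$ be the probability density proportional to $\big(\sin(\tau s/6)/s\big)^6$. It extends to an entire function. The inequality $|\sin\zeta/\zeta|\le2e^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$ and Cauchy's estimate give, for real $s$ and $v$,
$$|k(s+iv)|\le\frac{C\tau e^{\tau|v|}}{(1+\tau|s|)^6},\qquad |k'(s)|\le\frac{C\tau^2}{(1+\tau|s|)^6}. \tag{5}$$
For fixed $r\in(0,1]$, let $F(\zeta)=\int h(t,r)\,k(\zeta-t)\,dt$. By (5) and Lemma 2, $F$ is entire, it is $C$-Lipschitz on $[-4,4]$, and
$$|F(s+iv)|\le C(1+s^2)e^{\tau|v|},\qquad \sup_{|t|\le4}|F(t)-h(t,r)|\le C/\tau. \tag{6}$$
To evaluate a predictor $(r\mathbf u,b)\in\mathcal H$ with $\|\mathbf u\|=1$, it therefore suffices to estimate $F(b+r\mathbf u^T\mathbf x)$.

A *probe at radius $r$* deploys $(r\boldsymbol\omega,B)$, where $\boldsymbol\omega$ is uniform on the unit sphere and $B$ is independent with density $\pi(B)=\frac32(1+|B|)^{-4}$. The learner observes its loss $Y=h(r\boldsymbol\omega^T\mathbf x+B,r)$, and $\mathbb EY\le C$. For $\boldsymbol\xi\in\mathbb C^n$ and $|b|\le 1$, define
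$$P(\boldsymbol\xi)=\frac{Y}{\pi(B)}\;k\big(b-B+r(\boldsymbol\xi-\boldsymbol\omega)^T\mathbf x\big),$$
where transposition does not conjugate.

**Lemma 3.** *(i) $\mathbb E_B P(\boldsymbol\xi)=F(b+r\boldsymbol\xi^T\mathbf x)$.*

*(ii) If $\|\operatorname{Re}\boldsymbol\xi\|\le3$, then $|P(\boldsymbol\xi)|\le C\tau\exp\big(\tau|\operatorname{Im}\boldsymbol\xi^T\mathbf x|\big)$.*

*(iii) If $\boldsymbol\xi^T\boldsymbol\omega=1$, then $P(\boldsymbol\xi)$ can be computed without verification.*

*Proof.* For (i), substitute $t=r\boldsymbol\omega^T\mathbf x+B$. For (ii), note that $Y/\pi(B)\le C(1+|B|)^6$ and that the real part of the argument of $k$ is within 5 of $-B$, and apply (5). For (iii), $(\boldsymbol\xi-\boldsymbol\omega)^T\boldsymbol\omega=0$, so by (4) we may replace $\mathbf x$ by $\hat{\mathbf x}$. $\square$

With verification, we can simply take $\boldsymbol\xi=\mathbf u$. Without it, we must reach $\mathbf u$ from the complex hyperplane $\boldsymbol\xi^T\boldsymbol\omega=1$, which contains $\mathbf u$ only if $\boldsymbol\omega=\mathbf u$.

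## 6 Solving the Estimation Problem

The next lemma shows that one probe gives a nearly unbiased estimate of the loss of every predictor with the same radius.

**Lemma 4.** *For each $(r\mathbf u,b)\in\mathcal H$ with $r>0$ and $\|\mathbf u\|=1$, there is a real statistic $Z$ of one unverified probe at radius $r$ such that, for every provider,*
$$|\mathbb EZ-h(b+r\mathbf u^T\mathbf x,r)|\le C/\tau,\qquad |Z|\le V,\qquad \mathbb EZ^2\le V,$$
*where $V=C\tau^8\,\Gamma_n(C\tau)$. For a verified probe, $Z=P(\mathbf u)$ has these properties with $V=C\tau^2$.*

*Proof.* By (6), we may compare $\mathbb EZ$ with $F(b+r\mathbf u^T\mathbf x)$. The verified case is then immediate from Lemma 3. For the unverified case, we use three constructions. Each evaluates $P$ only at points with $\boldsymbol\xi^T\boldsymbol\omega=1$ and $\|\operatorname{Re}\boldsymbol\xi\|\le3$.

*Case 1: $n\ge\tau^2$.* Here the hidden coordinate is small enough to ignore. Let
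$$Z=P\big(\mathbf u+(1-\mathbf u^T\boldsymbol\omega)\boldsymbol\omega\big).$$
Then $|Z|\le C\tau$. Since $F$ is Lipschitz on $[-4,4]$, the bias is at most $C\,\mathbb E|\boldsymbol\omega^T\mathbf x|\le C/\sqrt n\le C/\tau$.

*Case 2: $\tau\le n<\tau^2$.* Here we cancel the hidden coordinate with an imaginary one. Write $\boldsymbol\omega=\mathbf u\cos\theta+\mathbf e_1\sin\theta$, where $\theta\in[0,\pi]$ and $\mathbf e_1\perp\mathbf u$ is a unit vector. Let $\mathbf e_2$ be a uniform unit vector orthogonal to $\mathbf u$ and $\mathbf e_1$, and set
$$\boldsymbol\xi=\mathbf u+\tan(\theta/2)\,(\mathbf e_1+i\mathbf e_2),\qquad Z=2\cdot\mathbf 1\{\cos\theta\ge0\}\,\operatorname{Re}\mathbb E_{\mathbf e_2}P(\boldsymbol\xi).$$
Note that $\boldsymbol\xi^T\boldsymbol\omega=\cos\theta+\tan(\theta/2)\sin\theta=1$.

Given $\theta$, the pair $(\mathbf e_1,\mathbf e_2)$ is a uniform orthonormal pair in $\mathbf u^\perp$. Hence the law of $(\mathbf e_1+i\mathbf e_2)^T\mathbf x$ is invariant under rotations of the complex plane. The mean value property of $F$ gives
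$$\mathbb E\big[F(b+r\boldsymbol\xi^T\mathbf x)\mid\theta\big]=F(b+r\mathbf u^T\mathbf x).$$
As $\Pr(\cos\theta\ge0)=1/2$, we obtain $\mathbb EZ=F(b+r\mathbf u^T\mathbf x)$ exactly.

When $\cos\theta\ge0$ we have $\tan(\theta/2)\le1$. Lemma 3(ii) and (2), in dimension $n-2\ge n/3$, give
$$|Z|\le C\tau\,\mathbb E_{\mathbf e_2}e^{\tau|\mathbf e_2^T\mathbf x|}\le C\tau e^{3\tau^2/(2n)}.$$
Finally, $e^{12s}\le1+e^{12}s$ for $s=\tau^2/n^2\le1$. Therefore $Z^2\le C\tau^2\,\Gamma_n(e^6\tau)$.

*Case 3: $n<\tau$.* Here we extrapolate from probes which land near $\mathbf u$. Put $\alpha=1/(\mathbf u^T\boldsymbol\omega)-1$ and $\alpha_0=n/\tau<1$, and let $f$ be the density of $\alpha$. For $\alpha\in[\alpha_0,2\alpha_0]$ and $t=1/(1+\alpha)$, we have $1-t^2\in[4\alpha_0/9,\,4\alpha_0]$ and $|dt/d\alpha|\ge1/9$. Thus, on this interval,
$$\alpha_0f(\alpha)\ge C^{-n}\alpha_0^{n/2}.$$

Let $J=\lceil100n+\log\tau\rceil$, and let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[1,2]$. Define $Q(s)=\sum_{j<J}p_j(0)p_j(s)$. Then $\int_1^2Q(s)R(s)\,ds=R(0)$ for every polynomial $R$ of degree below $J$. The standard bounds $|p_j(s)|\le\sqrt{2j+1}$ on $[1,2]$ and $|p_j(0)|\le6^j\sqrt{2j+1}$ give $|Q|\le12^J$ on $[1,2]$. Set
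$$Z=\mathbf 1\{\alpha_0\le\alpha\le2\alpha_0\}\,\frac{Q(\alpha/\alpha_0)}{\alpha_0f(\alpha)}\,P\big((1+\alpha)\mathbf u\big).$$

By Lemma 3(i), $\mathbb EZ=\int_1^2Q(s)G(s)\,ds$, where $G(s)=F\big(b+r(1+\alpha_0s)\mathbf u^T\mathbf x\big)$. By (6), $|G|\le Ce^{100n}$ on the complex disc $|s|\le100$. The Taylor polynomial of $G$ at zero of degree $J-1$ is therefore within $Ce^{100n}50^{-J}$ of $G$ on $[1,2]$. It follows that
$$|\mathbb EZ-G(0)|\le Ce^{100n}(12/50)^J\le Ce^{100n-J}\le C/\tau.$$
Since $12^J\le C^n\tau^3$, we have $\mathbb E|Z|\le C^n\tau^4$ and $|Z|\le C^n\tau^4(\tau/n)^{n/2}$. The product of these bounds controls $\mathbb EZ^2$, and it is at most $\tau^8\Gamma_n(C\tau)$ by (3). $\square$

Let $\mathcal H_\tau\subset\mathcal H$ consist of the predictors $(r\mathbf u,b)$ for which $r>0$ and $b$ are multiples of $1/\tau$, and $\mathbf u$ lies in a minimal $1/\tau$-net of the unit sphere. Then $\log|\mathcal H_\tau|\le Cn\log\tau$. By Lemma 2, every predictor in $\mathcal H$ has a neighbour in $\mathcal H_\tau$ whose loss differs by at most $C/\tau$ on every provider. Algorithm 1 minimises the estimated risk over this grid.

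---
**Algorithm 1** Learning by probing

**Input:** resolution $\tau$, batch size $m$

1. For each $r\in\{1/\tau,2/\tau,\dots,1\}$, run $m$ probes at radius $r$.
2. For each $(r\mathbf u,b)\in\mathcal H_\tau$, let $\hat L(r\mathbf u,b)$ be the average of the statistic $Z$ of Lemma 4 over the probes at radius $r$.
3. **Return** a minimiser of $\hat L$.
---

**Theorem 1.** *Under Assumption 1, for $0<\epsilon\le1/2$ and suitable $\tau$ and $m$, Algorithm 1 has expected risk at most $L^*+\epsilon$. It uses at most $C\epsilon^{-7}$ verified rounds, or at most $\epsilon^{-C}\Gamma_n(C/\epsilon)$ unverified rounds.*

*Proof.* The bias and the discretisation error are both at most $C/\tau$. It therefore suffices to show that $\mathbb E\max_{\mathcal H_\tau}|\hat L-\mathbb E\hat L|\le C/\tau$, and then to take $\tau=\lceil C/\epsilon\rceil$.

For unverified rounds with $n<\tau^2$, Lemma 1(i) gives this bound with $m=\lceil CV\tau^2n\log\tau\rceil$. The number of rounds is $\tau m\le C\tau^{14}\Gamma_n(C\tau)$.

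For verified rounds, put $\mathbf x'=\mathbf x$. For unverified rounds with $n\ge\tau^2$, put $\mathbf x'=\mathbf x-(\boldsymbol\omega^T\mathbf x)\boldsymbol\omega$. In both cases,
$$Z=\Phi(b+r\mathbf u^T\mathbf x'),\qquad \Phi(t)=\frac{Y}{\pi(B)}\,k(t-B-r\boldsymbol\omega^T\mathbf x').$$
By (5), $\Phi$ is bounded by $C\tau$ and is $C\tau^2$-Lipschitz on $[-2,2]$. By Lemma 1(ii), the largest deviation at any one radius has mean at most $C\tau^2/\sqrt m$. One probe changes this deviation by at most $C\tau/m$, so its variance is at most $C\tau^2/m$ by the Efron–Stein inequality. Maximising over the $\tau$ radii thus adds at most $C\sqrt{\tau^3/m}$ to the mean. Taking $m=\tau^6$ completes the proof. $\square$

## 7 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $0<\epsilon\le1/C$ and $1\le T\le\epsilon^C\,\Gamma_n(1/(C\epsilon))$. Then there are populations $\mathcal D_{\mathbf u}$, indexed by unit vectors and satisfying Assumption 1, such that:*

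*(i) every provider has loss $(p-z)^2/2$, where $z$ is a fixed function of $y$;*

*(ii) every cost satisfies $c'(0)=0$ and $0.99\le c''\le1.01$;*

*(iii) the law of $(\mathbf x,y,z)$ does not depend on $\mathbf u$;*

*(iv) for uniformly random $\mathbf u$, any affine predictor chosen by any learner after at most $T$ unverified rounds has excess risk greater than $\epsilon$, both in expectation and with probability at least $3/4$.*

Theorems 1 and 2 together prove (1).

We start from a population for which all directions are equally good, and add a small ripple of frequency $K\approx1/\epsilon$ to each response curve. The ripple favours one hidden direction $\mathbf u$. Unless the learner deploys a direction close to $\pm\mathbf u$, it oscillates as the provider's starting point moves along $\mathbf w$. An unverified report conceals this starting point, so the ripple averages out.

### 7.1 Two Smooth Windows

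Let $\eta=10^{-3}$. Let $\rho$ be the density on $\mathbb R^n$ proportional to $(1-100\|\mathbf x\|^2)_+^{2n}$. Fix a smooth function with values in $[0,1]$ which equals one on $[-\eta/4,\eta/4]$ and vanishes outside $[-3\eta/8,3\eta/8]$. Let $\psi$ be its convolution with the density on $\mathbb R$ proportional to $(1-64q^2/\eta^2)_+^{2n}$. Then $0\le\psi\le1$, $\psi=1$ on $[-\eta/8,\eta/8]$, and $\psi=0$ outside $[-\eta/2,\eta/2]$.

For a sufficiently large absolute constant $C_1$, define the nonincreasing function
$$M(s)=\min_{j\in\{0,\dots,n\}}\big(C_1\sqrt{jn}/s\big)^j,$$
where the term $j=0$ equals one, and $M(0)=1$.

**Lemma 5.** *Let $\Psi(q)$ be one of $\psi(q)$, $\psi'(q)$ and $(1+q)\psi'(q)$. Let $q(v)$ be affine, with slope of modulus at most 20. For every unit vector $\boldsymbol\omega$ and every real $\kappa$,*
$$\int_{\boldsymbol\omega^\perp}\left|\int\rho(\mathbf x_\perp+v\boldsymbol\omega)\,\Psi(q(v))\,e^{i\kappa v}\,dv\right|d\mathbf x_\perp\le C\,M(|\kappa|).$$

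*Proof.* Consider the density $\rho_0\propto(1-\|\mathbf x\|^2)_+^{2n}$ in dimension $1$ or $n$. It has $2n-1$ continuous derivatives. Inside the unit ball, apply Cauchy's estimate to the polynomial $(1-\|\mathbf x_\perp\|^2-v^2)^{2n}$ on a circle of radius $R$ about $v$. Its $l$th derivative in $v$ has modulus at most
$$l!\,R^{-l}\big(1+2R^2-\|\mathbf x_\perp\|^2-(|v|-R)^2\big)^{2n}.$$
Integrate over $v>0$ and $v<0$ separately, translating and rescaling each integral. With $R=\sqrt{l/n}$ and $1\le l\le n$, this gives
$$\|\partial_{\boldsymbol\omega}^l\rho_0\|_1\le2\,l!\,R^{-l}(1+2R^2)^{5n/2}\le\big(C\sqrt{ln}\big)^l.$$

Fix $1\le j\le n$ and put $A=C\sqrt{jn}$. Rescaling shows that $\|\partial_{\boldsymbol\omega}^l\rho\|_1\le A^l$ for $l\le j$. Differentiating the convolution shows that $\|\psi^{(l)}\|_\infty$ and $\|\psi^{(l+1)}\|_\infty$ are at most $CA^l$. After enlarging $A$ by a constant factor, we therefore have $\|\Psi^{(l)}\|_\infty\le CA^l$.

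Now integrate by parts $j$ times in $v$. By Leibniz's rule, the quantity in the lemma is at most $C(21A/|\kappa|)^j$. The case $j=0$ is immediate. $\square$

Fix $K\ge1$. We measure how visible $\mathbf u$ is under a weight vector $\mathbf w$ by
$$\operatorname{vis}(\mathbf u,\mathbf w)=M\big(K(1-|\mathbf u^T\mathbf w|/\|\mathbf w\|)\big),\qquad \operatorname{vis}(\mathbf u,\mathbf 0)=0.$$

**Lemma 6.** *For every $\mathbf w$ and uniformly random $\mathbf u$, we have $\mathbb E\operatorname{vis}(\mathbf u,\mathbf w)\le\beta:=C\sqrt K/\Gamma_n(K/C)$.*

*Proof.* Assume that $\mathbf w\ne\mathbf 0$. Put $s=1-|\mathbf u^T\mathbf w|/\|\mathbf w\|$ and $R=K/(C_1n)$. The density of $s$ is at most $C^ns^{(n-3)/2}$. Using $j\in\{0,n\}$ in the definition of $M$ gives
$$\mathbb E\operatorname{vis}\le C^n\int_0^\infty\min\{1,(Rs)^{-n}\}\,s^{(n-3)/2}\,ds\le\sqrt K\,(C_2/R)^{n/2}$$
for an absolute constant $C_2$. If $R\ge2C_2$, then $(R/C_2)^2\ge1+R^2/(2C_2)^2$, and the claim follows.

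Otherwise $K\le Cn$. By (2), $\Pr(s\le1/2)\le2e^{-n/8}$. When $s>1/2$, the choice $j=\min\{n,\lfloor K^2/(4e^2C_1^2n)\rfloor\}$ gives $\operatorname{vis}\le e^{-j}$. Hence $\mathbb E\operatorname{vis}\le Ce^{-K^2/(Cn)}$, and (3) completes the proof. $\square$

### 7.2 The Hard Populations

Draw independently $\mathbf x\sim\rho$, uniform signs $z$ and $\sigma$, and $U$ uniform on $[-\eta,\eta]$. Set
$$y=z\left(\tfrac15+\tfrac\sigma2\right),\qquad \ell(p)=\tfrac12(p-z)^2.$$
The four values of $y$ are distinct, so $y$ determines both $z$ and $\sigma$. This gives properties (i) and (iii).

In the *reference population* $\mathcal D_0$, the cost is $d^2/(2(1+U))$, so $\delta(\lambda)=(1+U)\lambda$. For $\|\mathbf w\|=r$, the prediction is $\mu z+(1-\mu)(\mathbf w^T\mathbf x+b)$, where $\mu=r^2(1+U)/(1+r^2(1+U))$. The risk is therefore
$$L_0(\mathbf w,b)=\tfrac14+\mathbb E\big(\mu-\tfrac15\big)^2+\big(r^2\,\mathbb Ex_1^2+b^2\big)\,\mathbb E(1-\mu)^2.$$
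Since $\|\mathbf x\|\le1/10$, this is below $0.26$ at $r=1/2$, $b=0$. It exceeds $0.26$ whenever $r\le1/4$ or $r\ge1$. Its minimum $L_0^*$ over all affine predictors is thus attained at $b=0$ and some radius $r_*\in[1/4,1]$, in every direction.

We now add the ripple. Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals one on $[1/10,1]$ and vanishes outside $[1/20,2]$. For $\lambda>0$ and $d\in\mathbb R$, let
$$\varphi=z\,\mathbf u^T\mathbf x+d+\frac{\lambda}{r_*^2}-\frac1{r_*},\qquad \Pi(\mathbf x,d,\lambda)=\frac aK\,\chi(\lambda)\,\psi\!\left(\frac d\lambda-1\right)\cos(K\varphi).$$
Choose the absolute constant $a>0$ so small that $|\Pi|$, $|\partial_d\Pi|$ and $|\partial_\lambda\Pi|$ are at most $\eta/4$ for all $K\ge1$. In $\mathcal D_{\mathbf u}$, we let $\delta(\lambda)$ be the solution $d$ of
$$\frac d\lambda-1-\sigma\Pi(\mathbf x,d,\lambda)=U, \tag{7}$$
and extend $\delta$ to an odd function.

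The left side of (7) is an increasing bijection in $d$, so $\delta$ is well defined. It equals $(1+U)\lambda$ near zero, and
$$\delta'(\lambda)=\frac{1+U+\sigma\Pi+\sigma\lambda\,\partial_\lambda\Pi}{1-\sigma\lambda\,\partial_d\Pi}\in[1-4\eta,\,1+4\eta].$$
Hence $\delta$ is the response curve of the cost $c(d)=\int_0^d\delta^{-1}(s)\,ds$. This cost satisfies (ii) and Assumption 1. We write $L_{\mathbf u}$ for the risk under $\mathcal D_{\mathbf u}$, and $L_{\mathbf u}^*$ for its minimum over $\mathcal H$.

**Lemma 7.** *For every $(\mathbf w,b)\in\mathbb R^n\times\mathbb R$:*

*(i) the laws of $(\hat{\mathbf x},y)$ under $\mathcal D_{\mathbf u}$ and $\mathcal D_0$ are within $C\operatorname{vis}(\mathbf u,\mathbf w)$ in total variation;*

*(ii) $|L_{\mathbf u}(\mathbf w,b)-L_0(\mathbf w,b)|\le C\operatorname{vis}(\mathbf u,\mathbf w)/K$.*

*Moreover, (iii) $L_{\mathbf u}(r_*\mathbf u,0)\le L_0^*-a/(640K)$.*

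*Proof.* If $\mathbf w=\mathbf 0$, nobody moves, and (i) and (ii) are trivial. Let $\mathbf w=r\boldsymbol\omega$ with $r>0$ and $\|\boldsymbol\omega\|=1$, and condition on $(z,\sigma)$. Write $\mathbf x=\mathbf x_\perp+v\boldsymbol\omega$ and $\hat{\mathbf x}=\mathbf x_\perp+S\boldsymbol\omega$. For real $s$, put
$$\Lambda=r(z-b-rs),\qquad \lambda=|\Lambda|,\qquad \nu=\operatorname{sign}\Lambda,\qquad d=\nu(s-v),\qquad q=d/\lambda-1.$$

By (4) and monotonicity, $S\le s$ if and only if $\delta(\Lambda)\le s-v$. If $\Lambda=0$, this event is the same in both populations. Otherwise, by (7), it is the event $U\le q-\sigma\Pi$ when $\nu=1$, and the event $U\ge q-\sigma\Pi$ when $\nu=-1$. Under $\mathcal D_0$, the same holds with $\Pi$ replaced by zero.

Wherever $\Pi\ne0$, both $q$ and $q-\sigma\Pi$ lie in $[-\eta,\eta]$. The ripple therefore changes $\Pr(S\le s\mid\mathbf x,z,\sigma)$ by exactly $-\sigma\nu\Pi/(2\eta)$. Consequently, the difference between the two conditional laws of $(\mathbf x_\perp,S)$ has density $-\sigma\,\partial_s\Delta_z$, where
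$$\Delta_z(\mathbf x_\perp,s)=\frac{a\,\nu\,\chi(\lambda)}{2\eta K}\int\rho(\mathbf x_\perp+v\boldsymbol\omega)\,\psi(q)\cos(K\varphi)\,dv. \tag{8}$$
This function does not depend on $\sigma$. It vanishes unless $|s|\le3$ and $1/20\le\lambda\le2$, which confines $s$ to a set of length at most $\min\{6,4/r^2\}$.

Fix $s$ in this set. As functions of $v$, both $q$ and $K\varphi$ are affine. The slope of $q$ has modulus at most 20. The slope of $K\varphi$ is $K(z\,\mathbf u^T\boldsymbol\omega-\nu)$, which has modulus at least $K(1-|\mathbf u^T\boldsymbol\omega|)$. Furthermore,
$$\partial_s\lambda=-\nu r^2,\qquad \partial_sq=\frac{\nu\big(1+r^2(1+q)\big)}{\lambda},\qquad \partial_s\varphi=\nu\left(1-\frac{r^2}{r_*^2}\right).$$
Thus $\partial_s\Delta_z$ is a sum of four integrals, each dominated by one of the type in Lemma 5, with coefficients of modulus at most $C(1+r^2)$. That lemma gives
$$\int|\Delta_z|\,d\mathbf x_\perp\le\frac CK\operatorname{vis}(\mathbf u,\mathbf w),\qquad \int|\partial_s\Delta_z|\,d\mathbf x_\perp\le C(1+r^2)\operatorname{vis}(\mathbf u,\mathbf w). \tag{9}$$
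Integrating the second bound over $s$ proves (i).

For (ii), integrate $(rs+b-y)^2$ against $-\sigma\,\partial_s\Delta_z$ by parts. Since $\mathbb E\sigma=0$ and $\mathbb E[\sigma y\mid z]=z/2$,
$$L_{\mathbf u}(\mathbf w,b)-L_0(\mathbf w,b)=-r\,\mathbb E_z\left[z\iint\Delta_z\,d\mathbf x_\perp\,ds\right]. \tag{10}$$
Now apply the first bound in (9), noting that $r\min\{6,4/r^2\}\le5$.

For (iii), take $\boldsymbol\omega=\mathbf u$, $r=r_*$ and $b=0$. Substituting $s=v+\nu d$ into the definition of $\Lambda$ gives
$$\nu(\lambda+r_*^2d)=r_*(z-r_*v).$$
Wherever the integrand in (8) is nonzero, we have $d>0$ and $|v|\le1/10$. The last equation then forces $\nu=z$, and hence $\varphi=0$. So the ripple no longer oscillates, and (10) becomes
$$L_{\mathbf u}(r_*\mathbf u,0)-L_0^*=-\frac{a\,r_*}{2\eta K}\;\mathbb E_{\mathbf x,z}\int\chi(\lambda)\,\psi(q)\,ds.$$
Fix $\mathbf x$ and $z$. Each $q\in[-\eta/8,\eta/8]$ is attained at
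$$s=v+z(1+q)\lambda,\qquad \lambda=\frac{r_*(1-r_*zv)}{1+r_*^2(1+q)}\in\left[\tfrac1{10},1\right].$$
There $\chi(\lambda)\psi(q)=1$, and
$$\left|\frac{ds}{dq}\right|=\frac{r_*(1-r_*zv)}{(1+r_*^2(1+q))^2}\ge\frac1{20}.$$
The integral is therefore at least $\eta/80$. Since $r_*\ge1/4$, this proves (iii). $\square$

### 7.3 Proof of Theorem 2

It remains to prove (iv). By Lemma 7(ii) and (iii), there is an absolute constant $C_3$ such that every affine predictor satisfies
$$L_{\mathbf u}(\mathbf w,b)-L_{\mathbf u}^*\ge\frac1K\left(\frac1{C_3}-C_3\operatorname{vis}(\mathbf u,\mathbf w)\right). \tag{11}$$
Take $K=1/(3C_3\epsilon)$.

Run the learner on $\mathcal D_0$ and on $\mathcal D_{\mathbf u}$ with the same internal randomness. Couple the observations optimally for as long as the two histories agree. By Lemma 7(i), the histories separate within $T$ rounds with probability at most $C\sum_{t\le T}\mathbb E\operatorname{vis}(\mathbf u,\mathbf w_t)$, where $\mathbf w_t$ is deployed in the run on $\mathcal D_0$.

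The law of that run does not depend on $\mathbf u$. By Lemma 6, the separation probability is at most $CT\beta$ on average over $\mathbf u$, and the predictor chosen in that run has average visibility at most $\beta$. Since $\operatorname{vis}\le1$, the predictor chosen in the run on $\mathcal D_{\mathbf u}$ satisfies
$$\mathbb E\operatorname{vis}(\mathbf u,\hat{\mathbf w})\le(1+CT)\beta\le\frac1{8C_3^2}.$$
The last inequality follows from the bounds on $T$ and $\epsilon$, once the constant in the theorem is large enough.

By (11), the expected excess risk is at least $7/(8C_3K)>\epsilon$. By Markov's inequality, $\operatorname{vis}(\mathbf u,\hat{\mathbf w})\le1/(2C_3^2)$ with probability at least $3/4$. On that event, the excess risk is at least $1/(2C_3K)>\epsilon$. $\square$

## 8 Consequences

### 8.1 Dependence on the Dimension

**Corollary 1.** *As $\epsilon\to0$, $\sup_nN(n,\epsilon)=e^{\Theta(1/\epsilon)}$. For fixed $n$ and small enough $\epsilon$, $N(n,\epsilon)$ lies between $\epsilon^{-n/2+C}$ and $\epsilon^{-n/2-C}$. For $n\ge\epsilon^{-2}$ and $\epsilon\le1/2$, it is at most $\epsilon^{-C}$.*

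*Proof.* Combine Theorems 1 and 2 with (3). For the first lower bound, note that $\Gamma_n(s)\ge(5/4)^{s/4}$ when $s\ge2$ and $n=\lceil s\rceil$. $\square$

### 8.2 Online Learning

We now charge the learner for every round, as in the online problem proposed in [1]. For a fixed sequence of providers, *regret* is the learner's expected total loss minus the total loss of the best predictor in $\mathcal H$, evaluated on the responses which that predictor would have induced. For i.i.d. providers, the benchmark is $TL^*$.

**Corollary 2.** *Under Assumption 1, the following hold.*

*(i) Let $\epsilon\le1/C$. Against any sequence of providers fixed in advance, regret at most $\epsilon T$ is achievable with verification if $T\ge n\epsilon^{-C}$, and without it if $T\ge n\epsilon^{-C}\Gamma_n(C/\epsilon)$. Without verification, it cannot be guaranteed if $1\le T\le\epsilon^C\Gamma_n(1/(C\epsilon))$.*

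*(ii) For i.i.d. providers, the supremum over $n$ of the minimax regret is $O(T^{7/8})$ with verification and $\Theta(T/\log T)$ without it.*

*Proof.* For (i), run exponential weights on $\mathcal H_\tau$ with learning rate $\kappa=1/(\tau^3V)$. In each round, with probability $1/\tau$, probe at a uniformly chosen grid radius. Otherwise, deploy a predictor drawn from the current weights. Estimate the loss of a predictor by $\tau^2Z$ if its radius was probed, and by zero otherwise.

By Lemma 4, these estimates have bias at most $C/\tau$, and their modulus and second moment are at most $\tau^2V$. The second order bound for exponential weights [6] states that, when estimates have modulus at most $1/\kappa$, the estimated regret is at most $\kappa^{-1}\log|\mathcal H_\tau|$ plus $\kappa$ times the sum over rounds of the weighted squared estimates. Each probe has expected loss at most $C$. The regret is thus at most
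$$C\tau^3Vn\log\tau+CT/\tau.$$
Taking $\tau=\lceil C/\epsilon\rceil$ gives the upper bounds. For the lower bound, apply Theorem 2(iv) to each deployed predictor, sum over rounds, and fix a sequence of providers which is at least as bad as the average.

For (ii), run Algorithm 1 and then deploy its output. The regret is at most $\epsilon T$ plus $C$ times the number of probes. With verification, take $\epsilon=T^{-1/8}$. Without it, take $\epsilon=C/\log T$, so that by (3) there are $O(\sqrt T)$ probes in any dimension. Conversely, for $\epsilon=1/(C\log T)$ and the dimension used in Corollary 1, Theorem 2 applies to all $T$ rounds. $\square$

### 8.3 Unknown Norms

Our learner does know one thing about the providers, namely the norm in which they measure distance. Without some knowledge of this kind, even verification cannot give a dimension-free guarantee.

**Proposition 1.** *Suppose that providers have squared losses and pay half the square of a private norm, which is within a factor $1.01$ of the Euclidean norm. Then reaching excess risk $10^{-3}$ requires $e^{\Omega(n)}$ verified rounds as $n\to\infty$.*

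*Proof.* Let $\mathbf x=\mathbf 0$, and take $z,\sigma,y,\ell$ as in Section 7.2. Providers with $\sigma=-1$ use the Euclidean norm. Those with $\sigma=1$ use the norm whose dual is $\max\{\|\mathbf w\|,\,1.01|\mathbf u^T\mathbf w|\}$. If $R$ is a provider's dual norm of $\mathbf w$, it receives the prediction $(R^2z+b)/(1+R^2)$. The risk of $(\mathbf u/2,0)$ is therefore below $0.2485$.

If $\mathbf w=\mathbf 0$ or $1.01|\mathbf u^T\mathbf w|<\|\mathbf w\|$, every provider responds as under the Euclidean norm, and the risk is at least $1/4$. By (2), for fixed $\mathbf w$ and uniform $\mathbf u$, this condition fails with probability at most $2e^{-n/3}$. Comparing with the run on the all-Euclidean population, the output after $T$ rounds has risk at least $1/4$ except with probability $2(T+1)e^{-n/3}$. $\square$

## 9 Conclusions and Future Work

We have determined the cost of learning from unverified reports when providers have unknown convex losses and unknown strongly convex costs of Euclidean distance. The answer is sharp up to polynomial factors in $1/\epsilon$ and a constant rescaling of $\epsilon$. Verification reduces the sample complexity in the worst dimension from exponential to polynomial, and no quantity of clean but unpaired data can replace it.

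Three questions remain. We have not optimised the polynomial factors, including the exponent 7. Algorithm 1 searches its grid exhaustively, and it would be valuable to know which populations admit an efficient search. Lastly, our lower bound concerns affine predictors, and we do not know whether deploying nonlinear predictors can substitute for verification.

## 10 Broader Impact

Our results suggest that auditing some live submissions can be far more informative than collecting many clean records in advance. Audits are intrusive, however, and our probes give people deliberately randomised predictions. Both would need justification in any consequential application. The lower bound is an asymptotic worst case with large constants, and should not be read as a forecast for a particular population.
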